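\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\m}[1]{\mathsf{#1}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\FU}{\FF_\UU}
\newcommand{\UDE}{\UU^{+}_\eta(\RR)}
\newcommand{\aar}{\mathrm{aa}}
\newcommand{\un}{{\downarrow}}
\newcommand{\cu}{{\uparrow}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\rep}{\mathrm{rep}}
\newcommand{\er}{\mathrm{er}}
\newcommand{\run}{\m{run}}
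\newcommand{\ito}{\mathrel{\overset{\m{i}}{\to}}}
\newcommand{\dheight}{\mathrm{dh}}
\newcommand{\dc}[2]{\mathrm{dc}_{#1}(#2)}
\newcommand{\idc}[2]{\mathrm{idc}_{#1}(#2)}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Sound and Complete Uncurrying for Innermost Termination\\
and Derivational Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uncurrying makes applicative rewrite systems accessible to first-order
termination methods. Zankl, Hirokawa and Middeldorp showed that their
uncurrying transformation, which requires left head variable free
systems, reflects innermost termination and innermost derivational
complexity but preserves neither. We extend the transformation so that it
applies to every finite rewrite system with an application symbol and both
preserves and reflects these properties. Complexity is preserved at every
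growth rate, up to a constant factor, a doubling of the term size and an
additive linear term. We also characterize the sets of left-hand sides for
which the original transformation always preserves innermost termination.
On these the two transformations coincide. For full rewriting we show that
the original transformation can turn exponential into doubly exponential
derivational complexity, and we give a second variant that preserves
derivation heights exactly. Both variants are exponential in the number of
head variables per rule. This is unavoidable if normal forms are to be
respected.
\end{abstract}

\section{Introduction}

In an applicative term rewrite system nearly all left-hand sides have the
same root symbol, which leaves termination methods little to work with.
The uncurrying transformation $\UU^+_\eta$ of Hirokawa, Middeldorp and
Zankl~\cite{HMZ08} moves head constants to the root. It preserves and
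reflects termination, provided that no left-hand side contains a head
variable. Under the same proviso these authors proved in~\cite{ZHM11} (see
also~\cite{HMZ13}) that it reflects innermost termination and innermost
derivational complexity. They refuted both converses. Thus uncurrying may
turn a valid innermost termination claim into an invalid one, and it cannot
be used for innermost non-termination or lower bounds. For full rewriting
they showed that polynomial upper bounds are preserved.

We obtain the missing converses for an extended transformation, and we
remove the restriction on head variables. With every finite rewrite system
$\RR$ over a finite signature with an application symbol, and every choice
of applicative arities, we associate an ordinary finite rewrite system
$\GG(\RR)$. It is innermost terminating if and only if $\RR$ is, and in that
case
\[
\idc{\RR}{n} \le \idc{\GG(\RR)}{n} \le c \cdot (\idc{\RR}{2n} + n)
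\]
for a constant $c$. The rules of $\RR$ may be non-left-linear, duplicating
and overlapping. Terms are uncurried exactly as in~\cite{HMZ08}. The main
new ingredient is a guard on those rules whose uncurried left-hand side may
hide a smaller redex. Where $\UU^+_\eta$ applies, the two transformations
differ only on sets of left-hand sides for which $\UU^+_\eta$ can destroy
innermost termination. Moreover, every triangular matrix interpretation for
$\UDE$ yields one of the same dimension for $\GG(\RR)$.

Section~\ref{PRE:main} fixes notation. Section~\ref{INN:main} introduces the
transformation, proves it sound and complete for innermost termination, and
determines when guards are superfluous. Section~\ref{DER:main} treats
derivational complexity, first for full and then for innermost rewriting.
Section~\ref{COST:main} examines the price of the construction, and
Section~\ref{CON:main} discusses related work.

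\section{Preliminaries}
\label{PRE:main}

We collect the notions on rewriting, complexity and uncurrying that are
needed later.

\subsection{Term Rewriting}

Our terminology follows~\cite{BN98}. All signatures and all term rewrite
systems (TRSs) are finite. Terms may contain variables, and $|t|$ is the
number of symbol occurrences in $t$. Left-hand sides are not variables and
contain all variables of the corresponding right-hand sides. A TRS is
\emph{duplicating} if in some rule a variable has more occurrences on the
right than on the left. Root steps are written $\to^\epsilon$. A redex is
\emph{innermost} if its arguments are normal forms, and $\ito$ denotes the
contraction of such a redex. This relation is closed under contexts.
Induction on terms shows that a TRS is innermost terminating as soon as all
terms whose arguments are normal forms are.

A transformation $\Phi$ \emph{preserves} a property if the property passes
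from $\RR$ to $\Phi(\RR)$, and \emph{reflects} it if it passes from
$\Phi(\RR)$ to $\RR$. We also say that $\Phi$ is \emph{complete} and
\emph{sound}, respectively.

The order in which innermost redexes are selected is known to be
irrelevant~\cite{K00,O07}. We need this in the following form.

\begin{lemma}
\label{LEM:exchange}
Let $t|_p$ be an innermost redex. If $t$ has an innermost derivation of
length $m > 0$ then it has one of length $m$ whose first step is at $p$.
\end{lemma}
\begin{proof}
Until a step takes place at $p$, no innermost step is possible above or
below $p$. Steps at parallel positions commute and remain innermost. So the
first step at $p$ can be moved to the front. If there is none, we insert one
at the front and drop the last step.
\end{proof}

\subsection{Derivational Complexity}

The \emph{derivation height} $\dheight(t,\to)$ is the greatest length of a
$\to$-derivation from $t$. For a terminating TRS $\RR$, the
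\emph{derivational complexity}~\cite{HL89} $\dc{\RR}{n}$ is the maximum of
$\dheight(t,\to_\RR)$ over all terms $t$ in the signature of $\RR$ with
$|t| \le n$. For an innermost terminating TRS, $\idc{\RR}{n}$ is defined in
the same way from $\ito_\RR$. In particular, the symbols introduced by a
transformation may occur anywhere in the start terms of the transformed
system.

A \emph{triangular matrix interpretation} (TMI) of dimension $d$ interprets
each $n$-ary symbol $f$ by a map
$F_1\vec x_1 + \dots + F_n\vec x_n + \vec f$ on $\NN^d$. Each $F_i$ is an
upper triangular matrix over $\NN$ with diagonal entries at most $1$ and top
left entry $1$. We write $\vec u \succ \vec v$ if $\vec u \ge \vec v$
componentwise and $u_1 > v_1$. A TRS is \emph{compatible} with a TMI if all
its rules decrease with respect to $\succ$ under all assignments. Its
derivational complexity is then in $\OO(n^d)$~\cite{MSW08}.

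\subsection{Uncurrying}

Throughout, $\RR$ is a TRS over a signature $\FF$ that contains a binary
symbol $\circ$. This symbol is written infix, associates to the left, and is
often replaced by juxtaposition. If all other symbols are constants, $\RR$
is \emph{applicative} (an ATRS). Like Sternagel and Thiemann~\cite{ST11}, we
do not require this. A \emph{head variable} of a term is a variable that
occurs in it as the left argument of $\circ$. The TRS is \emph{left head
variable free} if its left-hand sides have no head variables.

We fix an arbitrary map $\aar \colon \FF \to \NN$ with $\aar(\circ) = 0$,
the \emph{applicative arity}, and denote its largest value by $A$. For an
ATRS, the \emph{standard} arities of~\cite{HMZ08} give each constant the
largest number of arguments to which it is applied in a rule.

The signature $\FU$ contains a symbol $f_i$ for all $f \in \FF$ and
$0 \le i \le \aar(f)$. It has $i$ more arguments than $f$, and $f_0 = f$.
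The TRS $\UU$ has the rules
\[
f_i(\bar x) \circ y \to f_{i+1}(\bar x,y)
\qquad\text{for $f \in \FF$ and $0 \le i < \aar(f)$,}
\]
where $\bar x, y$ are distinct variables. It is orthogonal and decreases
sizes, so each $\FU$-term $s$ has a unique $\UU$-normal form $s\un$.
\emph{Currying} maps $\FU$-terms to $\FF$-terms by $x\cu = x$ and
\[
f_n(\bar w,v_1,\dots,v_n)\cu = f(\bar w\cu) \circ v_1\cu \circ \dots
\circ v_n\cu .
\]
Both operations are extended pointwise to substitutions. Currying commutes
with contexts and substitutions, fixes $\FF$-terms, and keeps the number of
occurrences of each variable. Each argument position contributes at most
one new $\circ$, so $|s\cu| \le 2|s|-1$. We have $s\cu \to_\UU^* s$, and
$s \to_\UU s'$ implies $s\cu = s'\cu$. Consequently $s\cu\un = s\un$ for
$\FU$-terms $s$ and $t\un\cu = t$ for $\FF$-terms $t$. These facts are used
without further mention.

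An $\FF$-term $t$ is \emph{partial} if $t = f(\bar s)\,t_1 \cdots t_i$ with
$i < \aar(f)$. Equivalently, the root of $t\un$ is some $f_i$ with
$i < \aar(f)$. The next lemma slightly extends \cite[Lemma~20]{HMZ08}.

\begin{lemma}
\label{LEM:subst}
Let $t$ be a term and $\sigma$ a substitution over $\FF$. If $\sigma$ maps
no head variable of $t$ to a partial term then
$(t\sigma)\un = t\un\,\sigma\un$.
\end{lemma}
\begin{proof}
We have $t\sigma \to_\UU^* t\un\,\sigma\un$. A $\UU$-redex in the latter
term could only arise from a subterm $x \circ u$ of $t\un$ with $x\sigma$
partial. Such an $x$ would be a head variable of $t\un\cu = t$.
\end{proof}

Let $\RR$ be a left head variable free ATRS with standard arities. The TRS
$\UDE$ of~\cite{HMZ08} consists of $\UU$ and the rules
\[
(\ell\,y_{k+1} \cdots y_n)\un \to (r\,y_{k+1} \cdots y_n)\un
\]
for all $\ell \to r \in \RR$ with $\ell = f\,\ell_1 \cdots \ell_k$ and all
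$k \le n \le \aar(f)$. The addition of the fresh variables $y_i$ is called
\emph{$\eta$-saturation}. We quote the known results for comparison only.

\begin{theorem}[\cite{HMZ08,ZHM11}]
\label{THM:known}
Let $\RR$ be a left head variable free ATRS with standard arities.
\begin{enumerate}
\item If $\UDE$ is innermost terminating then so is $\RR$, and
$\idc{\RR}{n} \in \OO(\idc{\UDE}{n})$.
\item $\RR$ is terminating if and only if $\UDE$ is. In that case
$\dc{\RR}{n} \in \OO(\dc{\UDE}{n})$, and for non-empty $\RR$ the bound
$\dc{\RR}{n} \in \OO(n^k)$ implies $\dc{\UDE}{n} \in \OO(n^k)$. \qed
\end{enumerate}
\end{theorem}

\section{Innermost Uncurrying}
\label{INN:main}

Two obstacles separate Theorem~\ref{THM:known}(1) from an unrestricted
equivalence. The first is that head variables in left-hand sides make
uncurrying unsound (cf.~\cite{HMZ08}).

\begin{example}
\label{EX:head}
The rule $x\,\m{a} \to \m{f}\,\m{a}$ admits the loop
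$\m{f}\,\m{a} \ito \m{f}\,\m{a}$. Uncurrying it gives
$x \circ \m{a} \to \m{f}_1(\m{a})$ and $\m{f} \circ x \to \m{f}_1(x)$. This
system terminates, because $x \circ \m{a}$ does not match $\m{f}_1(\m{a})$.
\end{example}

The second is that uncurrying removes subterms which prevent a step from
being innermost.

\begin{example}[\cite{ZHM11}]
\label{EX:loop}
The ATRS with the rules $\m{f}\,x \to \m{f}\,x$ and $\m{f} \to \m{g}$ is
innermost terminating, since the redex $\m{f}$ blocks the first rule. After
uncurrying, this redex is represented by the rule
$\m{f}_1(x) \to \m{g} \circ x$. That rule applies at the same position as
$\m{f}_1(x) \to \m{f}_1(x)$ and no longer blocks it.
\end{example}

We deal with the first obstacle by instantiating head variables, an idea
found in~\cite{AY03,ADM15}. A \emph{head instantiation} for a finite set $T$
of $\FF$-terms is a substitution that replaces some, possibly none, of the
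head variables of terms in $T$ by terms $f(\bar z)\,z'_1 \cdots z'_i$ with
$i < \aar(f)$. All variables introduced are fresh and distinct. We identify
head instantiations that differ only in the names of these variables, so
there are finitely many.

\begin{lemma}
\label{LEM:head}
For every substitution $\sigma$ over $\FF$ there are a head instantiation
$\theta$ for $T$ and a substitution $\sigma'$ such that $\theta\sigma'$
agrees with $\sigma$ on the variables in $T$ and
$(t\sigma)\un = (t\theta)\un\,\sigma'\un$ for all $t \in T$.
\end{lemma}
\begin{proof}
Let $\theta$ replace exactly those head variables $x$ for which $x\sigma$ is
partial, each by the pattern that matches $x\sigma$. Let $\sigma'$ extend
$\sigma$ by the matching substitutions. The new variables are not head
variables of $t\theta$. Hence Lemma~\ref{LEM:subst} applies to $t\theta$ and
$\sigma'$.
\end{proof}

To prepare for the second obstacle, each uncurried rule records how much of
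its left-hand side belongs to the original redex.

\begin{definition}
\label{DEF:P}
Let $\ell \to r \in \RR$, let $\theta$ be a head instantiation for
$\{\ell\}$, and write $(\ell\theta)\un = f_k(\bar l)$. For every $n$ with
$k \le n \le \aar(f)$, the TRS $\PP$ contains the rule
\[
f_n(\bar l,y_{k+1},\dots,y_n) \to (r\theta\,y_{k+1} \cdots y_n)\un
\]
with distinct fresh variables $y_i$. This rule has \emph{level} $k$. A rule
that arises with several levels is listed once for each of them.
\end{definition}

The case $f = {\circ}$ is included, with $k = n = 0$. For a left head
variable free ATRS with standard arities we have $\PP \cup \UU = \UDE$. In
Example~\ref{EX:head}, $\PP$ contains the missing rule
$\m{f}_1(\m{a}) \to \m{f}_1(\m{a})$.

For an $\FU$-term $u = f_n(\bar w,v_1,\dots,v_n)$, an index $k \le n$ and an
$\FF$-term $t$ we put
\[
\pre_k(u) = f_k(\bar w,v_1,\dots,v_k)\cu
\qquad\text{and}\qquad
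\rep_k(u,t) = t \circ v_{k+1}\cu \circ \dots \circ v_n\cu .
\]
So $\rep_k(u,t)$ is $u\cu$ with its prefix $\pre_k(u)$ replaced by $t$. A
proper subterm of $\pre_k(u)$ is either $\pre_j(u)$ for some $j < k$ or a
subterm of a curried argument of $u$. Hence every non-variable subterm
occurrence in $s\cu$ has the form $\pre_k(u)$ for a subterm occurrence $u$
in $s$. We say that a rule \emph{matches} $u$ if $u$ is an instance of its
left-hand side.

\begin{lemma}
\label{LEM:match}
Let $u$ be a non-variable $\FU$-term.
\begin{enumerate}
\item If $u = \lambda\tau$ for a rule $\lambda \to \rho \in \PP$ of level
$k$ then $\pre_k(u) \to_\RR^\epsilon t$ for some $t$ with
$(\rho\tau)\cu = \rep_k(u,t)$.
\item If $u$ is a $\UU$-normal form and $\pre_k(u) \to_\RR^\epsilon t$ then
there are a rule $\lambda \to \rho \in \PP$ of level $k$ and a substitution
$\tau$ with $u = \lambda\tau$ and $(\rho\tau)\cu = \rep_k(u,t)$.
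\item An $\FU$-term $s$ is a normal form of $\PP \cup \UU$ if and only if
$s$ is a normal form of $\UU$ and $s\cu$ is a normal form of $\RR$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), in the notation of Definition~\ref{DEF:P} we have
$\pre_k(u) = \ell\theta(\tau\cu)$, and we take $t = r\theta(\tau\cu)$.

For (2), let $u = f_n(\bar w,v_1,\dots,v_n)$, $\pre_k(u) = \ell\sigma$ and
$t = r\sigma$ with $\ell \to r \in \RR$. The term
$u' = f_k(\bar w,v_1,\dots,v_k)$ is a $\UU$-normal form, since either
$u' = u$ or $f \neq {\circ}$. Lemma~\ref{LEM:head} gives
$u' = (\ell\sigma)\un = (\ell\theta)\un\,\sigma'\un$. Hence the root of
$(\ell\theta)\un$ is $f_k$. Take the rule of $\PP$ determined by
$\ell \to r$, $\theta$ and $n$. Let $\tau$ agree with $\sigma'\un$ on the
variables of $\ell\theta$ and map each $y_i$ to $v_i$. Then
$\lambda\tau = u$ and $(\rho\tau)\cu = \rep_k(u,r\theta\sigma') =
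\rep_k(u,t)$.

Statement (3) follows by applying (1) and (2) to the subterms of $s$.
\end{proof}

Thus, among the rules that match a term with normal arguments, those of
least level correspond to innermost steps of $\RR$. We enforce this priority
by means of the innermost strategy itself.

\begin{definition}
\label{DEF:G}
A rule $\lambda \to \rho$ of $\PP$ is \emph{shadowed} if $\lambda$ has a
most general unifier $\mu$ with the left-hand side of a rule of $\PP$ of
smaller level, renamed apart, such that the arguments of $\lambda\mu$ are
normal forms of $\PP \cup \UU$. The root of $\lambda$ is then called
\emph{guarded}. For every guarded symbol $g = f_n$ we add \emph{marked}
symbols $g^0,\dots,g^n$ of the same arity, and for $\lambda = g(\bar l)$ we
write $\lambda^k = g^k(\bar l)$. If there is a guarded symbol we also add a
unary symbol $\run$.

The \emph{guarded uncurrying} $\GG(\RR)$, or $\GG$ for short, consists of
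$\UU$ and the following rules, for each $\lambda \to \rho \in \PP$ with
level $k$ and root $f_n$:
\begin{align}
\lambda &\to \rho &&\text{if $\lambda \to \rho$ is not shadowed,}
 \tag{G1}\label{G1}\\
\lambda &\to \run(\lambda^k) &&\text{if $\lambda \to \rho$ is shadowed,}
 \tag{G2}\label{G2}\\
\lambda^j &\to \lambda^k &&\text{if $f_n$ is guarded and $k < j \le n$,}
 \tag{G3}\label{G3}\\
\run(\lambda^k) &\to \rho &&\text{if $f_n$ is guarded.}
 \tag{G4}\label{G4}
\end{align}
The rules \eqref{G1} and \eqref{G4}, and the steps using them, are
\emph{main}. All others are \emph{auxiliary}.
\end{definition}

The rules \eqref{G3} lower the mark whenever a rule of smaller level
matches. They act below $\run$, so an innermost step with \eqref{G4} has to
wait until the mark is minimal. Note that the left-hand sides of $\GG$ with
root in $\FU$ are exactly those of $\PP \cup \UU$. The two systems therefore
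have the same normal forms among the $\FU$-terms.

\begin{example}
For the ATRS of Example~\ref{EX:loop}, the rule
$\m{f}_1(x) \to \m{f}_1(x)$ of level $1$ is shadowed by the rule
$\m{f}_1(x) \to \m{g} \circ x$ of level $0$. So $\GG$ consists of
\begin{align*}
\m{f} &\to \m{g} &
\m{f}_1(x) &\to \run(\m{f}_1^1(x)) &
\run(\m{f}_1^1(x)) &\to \m{f}_1(x) \\
\m{f}_1(x) &\to \m{g} \circ x &
\m{f}_1^1(x) &\to \m{f}_1^0(x) &
\run(\m{f}_1^0(x)) &\to \m{g} \circ x
\end{align*}
and $\m{f} \circ x \to \m{f}_1(x)$. Like the original system, it is
innermost terminating but not terminating.
\end{example}

We first show that no innermost derivation of $\RR$ is lost.

\begin{lemma}
\label{LEM:simulate}
Let $s$ be an $\FU$-term. If $s\cu$ has an innermost $\RR$-derivation of
length $m$ then $s$ has an innermost $\GG$-derivation with $m$ main steps.
\end{lemma}
\begin{proof}
We use lexicographic induction on $(m,|s|)$. Let $m > 0$. By
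Lemma~\ref{LEM:match}(3) we can write $s = C[u]$ for an innermost
$\GG$-redex $u$. If $u$ is a $\UU$-redex, we contract it. This keeps $s\cu$
and decreases $|s|$, so the induction hypothesis applies.

Otherwise $u$ is a $\UU$-normal form. Let $k$ be the least level of a rule
of $\PP$ that matches $u$. By the three parts of Lemma~\ref{LEM:match},
$\pre_k(u)$ is an $\RR$-redex, no $\pre_j(u)$ with $j < k$ is one, and the
curried arguments of $u$ are $\RR$-normal forms. So $\pre_k(u)$ is an
innermost redex in $s\cu$. Lemma~\ref{LEM:exchange} provides a step
$\pre_k(u) \to_\RR^\epsilon t$ such that $C\cu[\rep_k(u,t)]$ has an
innermost derivation of length $m-1$. Choose $\lambda \to \rho$ and $\tau$
for this step by Lemma~\ref{LEM:match}(2). Depending on whether the rule is
shadowed, we have
\[
u \ito_\GG \run(\lambda^k\tau) \ito_\GG \rho\tau
\qquad\text{or}\qquad
u \ito_\GG \rho\tau .
\]
Here $\lambda^k\tau$ is a normal form by the minimality of $k$. In both
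cases exactly one step is main. Since $C[\rho\tau]\cu = C\cu[\rep_k(u,t)]$,
the induction hypothesis applies to $C[\rho\tau]$.
\end{proof}

For the converse we have to account for terms in which the new symbols occur
in arbitrary places. As is customary in modularity proofs, we abstract
foreign subterms by variables. An \emph{atom} is a $\GG$-normal form whose
root is $\run$ or marked. We reserve a separate new variable $x_a$ for each
atom $a$. A \emph{call} is an instance $\run(g^k(\bar v))$ of the left-hand
side of a rule \eqref{G4} in which all of $\bar v$ are normal forms. The
\emph{good} terms are those built from variables, atoms and calls by
symbols of $\FU$. Every normal form is good. For a good term $t$ we define
the $\FU$-term $t^\bullet$ by
\[
x^\bullet = x \qquad
a^\bullet = x_a \qquad
g(\bar t\,)^\bullet = g(\bar t^{\,\bullet}) \qquad
\run(g^k(\bar v))^\bullet = g(\bar v^\bullet)
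\]
for variables $x$, atoms $a$, symbols $g \in \FU$, and calls, respectively.
We put $\pi(t) = t^\bullet\cu$.

A normal form $v$ is recovered from $v^\bullet$ by substituting $a$ for each
$x_a$. Hence $v^\bullet$ is a normal form too, and $\pi(v)$ is a normal form
of $\RR$ by Lemma~\ref{LEM:match}(3).

\begin{lemma}
\label{LEM:project}
If $s$ is good and $s \ito_\GG s'$ then $s'$ is good. Moreover,
$\pi(s) \ito_\RR \pi(s')$ if the step is main, and $\pi(s) = \pi(s')$
otherwise.
\end{lemma}
\begin{proof}
We can write $s = C[u]$ and $s' = C[u']$, where all symbols above the hole
belong to $\FU$, and $u$ is either a call or the contracted redex with its
root in $\FU$. The map $\pi$ commutes with such contexts, so it suffices to
consider the step $u \ito_\GG u'$.

If it uses $\UU$ then $u'$ is good and $u^\bullet \to_\UU (u')^\bullet$. If
it uses \eqref{G2} or \eqref{G3} then $u'$ is a call and
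$u^\bullet = (u')^\bullet$. In these cases $\pi(u) = \pi(u')$.

Now let the step be main, stemming from $\lambda \to \rho \in \PP$ of level
$k$. Then $u$ is $\lambda\tau$ or $\run(\lambda^k\tau)$, the arguments of
$\lambda\tau$ are normal forms, and $u' = \rho\tau$. Hence $u'$ is good,
$u^\bullet = \lambda\tau^\bullet$ and $(u')^\bullet = \rho\tau^\bullet$,
where $\tau^\bullet$ maps $x$ to $(x\tau)^\bullet$.

No rule of $\PP$ of level $j < k$ matches $\lambda\tau$. Indeed, in the case
of \eqref{G1}, $\lambda\tau$ would be a common instance of the two left-hand
sides with normal arguments. Their most general common instance would then
have normal arguments, and $\lambda \to \rho$ would be shadowed. In the case
of \eqref{G4}, a rule \eqref{G3} would apply to $\lambda^k\tau$, and the
step would not be innermost.

Since $\lambda\tau$ is an instance of $u^\bullet$, no rule of level $j < k$
matches $u^\bullet$ either. The arguments of $u^\bullet$ are normal forms.
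If $k > 0$ then its root is not $\circ$, so $u^\bullet$ is a $\UU$-normal
form. By Lemma~\ref{LEM:match}(2), no $\pre_j(u^\bullet)$ with $j < k$ is a
redex. The curried arguments of $u^\bullet$ are $\RR$-normal forms. So the
step $\pi(u) \to_\RR \pi(u')$ given by Lemma~\ref{LEM:match}(1), which
contracts $\pre_k(u^\bullet)$, is innermost.
\end{proof}

It remains to count auxiliary steps. The next lemma also covers full
rewriting, for later use. Give $\circ$ the weight $A+2$, the other symbols
of $\FU$ the weight $A+1$, a marked symbol $g^k$ the weight $k$, and $\run$
and the variables the weight $0$. Let $\omega(t)$ be the total weight of the
symbol occurrences in $t$.

\begin{lemma}
\label{LEM:count}
There is a constant $c$ such that every $\GG$-derivation with $m$ main steps
from an arbitrary term $s$ has length at most $c^{m+1}|s|$. If the
derivation is innermost or $\RR$ is non-duplicating, its length is at most
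$c \cdot (|s|+m)$. The same holds for $\PP \cup \UU$, with the rules of
$\PP$ as main rules.
\end{lemma}
\begin{proof}
We have $\omega(s) \le (A+2)|s|$, and every auxiliary step decreases
$\omega$. Let $b \ge 1$ bound the weights and the sizes of all right-hand
sides. A main step $t \to t'$ satisfies
$\omega(t') \le b + b\,\omega(t)$, so it multiplies $\omega+1$ by at most
$b+1$. The length is therefore at most
$\sum_{i=0}^m (b+1)^i(\omega(s)+1)$, which gives the first bound. If $\RR$
is non-duplicating then so is $\PP$, and a main step increases $\omega$ by
at most $b$. There are then at most $\omega(s)+bm$ auxiliary steps.

For innermost derivations let $\omega'(t)$ be the total weight of the
symbols at those positions $p$ for which $t|_p$ is not a normal form. The
positions outside a contracted redex contribute no more after the step than
before. An innermost redex contributes exactly the weight of its root. In an
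auxiliary step the contractum contributes at most the weight of $f_{i+1}$
(for $\UU$), of $\run$ and $g^k$ (for \eqref{G2}), or of $g^k$ (for
\eqref{G3}). In each case this is less than the weight of the root of the
redex. In a main step the contractum contributes at most $b$, because
variables are bound to normal forms. So again there are at most
$\omega(s)+bm$ auxiliary steps.
\end{proof}

We arrive at the main result.

\begin{theorem}
\label{THM:main}
Let $\RR$ be any finite TRS over $\FF$, with arbitrary applicative arities.
Then $\RR$ is innermost terminating if and only if $\GG(\RR)$ is innermost
terminating.
\end{theorem}
\begin{proof}
A term with an infinite innermost $\RR$-derivation has arbitrarily long
innermost $\GG$-derivations by Lemma~\ref{LEM:simulate}. As $\GG$ is finite,
K\"onig's lemma yields an infinite one.

Conversely, let $\RR$ be innermost terminating. An infinite
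$\GG$-derivation has infinitely many main steps by Lemma~\ref{LEM:count}.
Hence good terms are innermost terminating by Lemma~\ref{LEM:project}. Now
consider any term $h(\bar v)$ with normal arguments. If $h \in \FU$, the
term is good. If $h = \run$, it is an atom or a call, and thus good. If $h$
is marked, only root steps with \eqref{G3} can ever occur, and these lower
the mark.
\end{proof}

We conclude the section by determining when guards can be dispensed with.
Let $L$ be a finite set of non-variable applicative terms without head
variables. A \emph{prefix overlap} of $L$ is a term $f\,t_1 \cdots t_k$ such
that both the term itself and some $f\,t_1 \cdots t_j$ with $j < k$ are
instances of members of $L$, while $t_1,\dots,t_k$ contain no such instance.
Its existence is decidable: unify a member of $L$ with a proper prefix of
another one and inspect the arguments of the resulting instance of the
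latter. Systems whose rules overlap at most at the root have no prefix
overlaps.

\begin{theorem}
\label{THM:criterion}
For such a set $L$ the following statements are equivalent. Here $\RR$
ranges over the ATRSs whose set of left-hand sides is $L$, possibly with
further constants, and arities are standard.
\begin{enumerate}
\item $L$ has no prefix overlap.
\item $\GG(\RR) = \UDE$ for all $\RR$.
\item $\UDE$ is innermost terminating for all innermost terminating $\RR$.
\end{enumerate}
\end{theorem}
\begin{proof}
If a rule $\lambda \to \rho$ of level $k$ is shadowed, with unifier $\mu$,
then $\pre_k(\lambda\mu)$ is a prefix overlap by parts (1) and (3) of
Lemma~\ref{LEM:match}. Without shadowed rules,
$\GG(\RR) = \PP \cup \UU = \UDE$. So (1) implies (2). By
Theorem~\ref{THM:main}, (2) implies (3).

Suppose that $t = f\,t_1 \cdots t_k$ is a prefix overlap and an instance of
$\ell \in L$. Replacing its variables by distinct fresh constants, we may
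assume that $t$ is ground. Take another fresh constant $\m{c}$, and let
$\RR$ consist of $\ell \to t$ and of $\ell' \to \m{c}$ for all other
$\ell' \in L$. The only innermost redex in $t$ is its shortest prefix
$f\,t_1 \cdots t_j$ that is a redex. We have $j < k$, and all instances of
$\ell$ have exactly $k$ arguments. So the only innermost reduct of $t$ is
the normal form $\m{c}\,t_{j+1} \cdots t_k$. Every redex contracts to $t$ or
$\m{c}$, hence $\RR$ is innermost terminating.

On the other hand, $t\un = f_k(t_1\un,\dots,t_k\un)$ is an instance of
$\ell\un$ by Lemma~\ref{LEM:subst}, and its arguments are normal forms by
Lemma~\ref{LEM:match}(3). The rule $\ell\un \to t\un$ of $\UDE$ gives
$t\un \ito t\un$, so (3) fails.
\end{proof}

\section{Derivational Complexity}
\label{DER:main}

We now compare the lengths of derivations before and after uncurrying.
Throughout, $c$ is the constant of Lemma~\ref{LEM:count}.

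\subsection{Full Rewriting}

Guards have no blocking effect in full rewriting. Let $\er(s)$ be the
$\FU$-term obtained from $s$ by erasing all marks and all occurrences of
$\run$.

\begin{lemma}
\label{LEM:full}
Let $\Sys$ be $\GG$ or $\PP \cup \UU$.
\begin{enumerate}
\item If $s \to_\Sys s'$ then $\er(s)\cu \to_\RR \er(s')\cu$ if the step is
main, and $\er(s)\cu = \er(s')\cu$ otherwise.
\item If $t \to_\RR t'$ then $t\un \to_\Sys^+ t'\un$ with exactly one main
step.
\end{enumerate}
\end{lemma}
\begin{proof}
Erasure commutes with contexts and substitutions. It fixes $\UU$, maps main
rules to rules of $\PP$, and identifies the two sides of \eqref{G2} and of
\eqref{G3}. So (1) follows from Lemma~\ref{LEM:match}(1). In (2) the
contracted redex is $\pre_k(u)$ for a subterm occurrence $u$ in $t\un$.
Lemma~\ref{LEM:match}(2) gives $t\un \to_\PP s$ with $s\cu = t'$, and then
$s \to_\UU^* t'\un$. In $\GG$ the $\PP$-step is performed by \eqref{G1}, or
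by \eqref{G2} followed by \eqref{G4}.
\end{proof}

\begin{theorem}
\label{THM:dc}
Let $\Sys$ be $\GG(\RR)$ or $\PP \cup \UU$. Then $\RR$ is terminating if and
only if $\Sys$ is, and in that case
\[
\dc{\RR}{n} \le \dc{\Sys}{n} \le n \cdot c^{\,\dc{\RR}{2n}+1} .
\]
If in addition $\RR$ is non-duplicating then
$\dc{\Sys}{n} \le c \cdot (\dc{\RR}{2n}+n)$.
\end{theorem}
\begin{proof}
Soundness and the first inequality follow from Lemma~\ref{LEM:full}(2) and
$|t\un| \le |t|$. If $\RR$ terminates then by Lemma~\ref{LEM:full}(1) an
$\Sys$-derivation from $s$ has at most $\dc{\RR}{2|s|}$ main steps. Now
apply Lemma~\ref{LEM:count}.
\end{proof}

The exponential in the general bound cannot be replaced by a polynomial. In
particular, Theorem~\ref{THM:known}(2) does not extend from polynomial to
exponential bounds. The reason is that a normal form of $\RR$ may be
represented by a $\UU$-redex, which can be copied very often.

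\begin{theorem}
\label{THM:gap}
There is an orthogonal, left head variable free ATRS $\RR$ such that
$\dc{\RR}{n} \le 3^n$ and $\dc{\UDE}{n+5} \ge 2^{2^n-1}$ for all $n \ge 1$.
\end{theorem}
\begin{proof}
Let $\RR$ consist of the rules
\begin{align*}
\m{p}\,(\m{s}\,x)\,y\,(\m{s}\,z) &\to
  \m{p}\,x\,(\m{s}\,(\m{s}\,y))\,(\m{s}\,z) &
\m{g}\,x\,(\m{s}\,z) &\to \m{f}\,(x\,\m{a})\,z \\
\m{p}\,\m{0}\,y\,(\m{s}\,z) &\to \m{p}\,y\,\m{0}\,z &
\m{f}\,x\,(\m{s}\,z) &\to \m{f}\,(\m{c}\,x\,x)\,z \\
\m{p}\,x\,y\,\m{0} &\to \m{g}\,\m{s}\,x
\end{align*}
and write $[n]$ for $\m{s}_1$ applied $n$ times to $\m{0}$. In $\UDE$ we
have
\[
\m{p}_3([1],[0],[n]) \to^* \m{p}_3([2^n],[0],[0]) \to
\m{g}_2(\m{s},[2^n]) \to \m{f}_2(\m{s} \circ \m{a},[2^n-1]) \to^*
\m{f}_2(u,[0])
\]
where $u$ contains $2^{2^n-1}$ parallel occurrences of the $\UU$-redex
$\m{s} \circ \m{a}$. The start term has size $n+5$, which proves the lower
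bound.

For the upper bound let $\nu(\m{s}\,t) = \nu(t)+1$, and let $\nu$ be $0$ on
all other terms. Both sides of every rule have a head constant other than
$\m{s}$. Hence $t \to_\RR t'$ implies $\nu(t) = \nu(t')$, by induction on
$t$. Moreover, neither $t$ nor $t'$ is $\m{a}$. For $t = h\,t_1 \cdots t_m$
with $h$ a constant or variable, define
$W(t) = W(t_1) + \dots + W(t_m) + B(t)$, where
\[
B(t) = \begin{cases}
(2^{\nu(t_2)}-1)\,W(t_1) + \nu(t_2)
 & \text{if $h \in \{\m{f},\m{g}\}$ and $m \ge 2$,} \\
3^{\nu(t_3)}\,(3\nu(t_1)+\nu(t_2)+1)
 & \text{if $h = \m{p}$, $m \ge 3$ and $t_3 \neq \m{a}$,} \\
0 & \text{otherwise.}
\end{cases}
\]
Observe that $W(t\,\m{a}) = W(t) = W(\m{s}\,t)$ for all $t$.

We show by induction on $t$ that every step from $t$ decreases $W$. For a
step inside some $t_i$ this follows from the induction hypothesis, because
the applicable case and the values of $\nu$ in $B$ do not change. Otherwise
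the redex is a prefix of $t$. The remaining arguments then contribute
equally before and after the step, so we may assume that $t$ is the redex.
Let $x$, $y$, $z$ denote the terms substituted for the variables. For the
three $\m{p}$-rules the sum over the arguments does not increase, and $B$
decreases since
\begin{align*}
3^{\nu(z)+1}(3\nu(x)+\nu(y)+4) &> 3^{\nu(z)+1}(3\nu(x)+\nu(y)+3), \\
3^{\nu(z)+1}(\nu(y)+1) &> 3^{\nu(z)}(3\nu(y)+1), \\
3\nu(x)+\nu(y)+1 &> \nu(x).
\end{align*}
For the other two rules, $W$ equals $2^{\nu(z)+1}W(x)+W(z)+\nu(z)+1$ before
the step and at most $2^{\nu(z)+1}W(x)+W(z)+\nu(z)$ after it.

Finally, $W(t) \le 3^{|t|}$ by induction on $t$. To see this let
$S = |t_1|+\dots+|t_m| < |t|$. The sum of the $W(t_i)$ is at most $3^S$.
Since $|t_i| \ge 2\nu(t_i)+1$, both $3^{\nu(t_i)}$ and $3\nu(t_i)+1$ are at
most $3^{|t_i|}$, which gives $B(t) \le 2 \cdot 3^S$.
\end{proof}

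This system has no prefix overlap, so $\GG(\RR)$ exhibits the same blow-up.
For full rewriting it can be avoided by building all $\UU$-steps into the
rules.

\begin{definition}
The TRS $\EE(\RR)$ over $\FU$ consists of the rules
$(\ell'\theta)\un \to (r'\theta)\un$, where
$\ell' = \ell\,y_1 \cdots y_j$ and $r' = r\,y_1 \cdots y_j$ for a rule
$\ell \to r \in \RR$ and distinct fresh variables $y_1,\dots,y_j$ with
$0 \le j \le A$, and $\theta$ is a head instantiation for $\{\ell',r'\}$.
The rules of $\UU$ are not included.
\end{definition}

\begin{theorem}
\label{THM:exact}
A finite TRS $\RR$ over $\FF$ is terminating if and only if $\EE(\RR)$ is.
In that case $\dheight(t,\to_\RR) = \dheight(t\un,\to_{\EE(\RR)})$ for all
$\FF$-terms $t$, and
\[
\dc{\RR}{n} \le \dc{\EE(\RR)}{n} \le \dc{\RR}{2n} .
\]
\end{theorem}
\begin{proof}
Since $\ell'\theta \to_\RR r'\theta$, every step $s \to_{\EE(\RR)} s'$
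yields a step $s\cu \to_\RR s'\cu$. All claims follow once we show that
$t \to_\RR t'$ implies $t\un \to_{\EE(\RR)} t'\un$.

Write $t = C[\ell'\sigma]$ and $t' = C[r'\sigma]$ with $\ell'$ and $r'$ as
in the definition and $j \le A$ as large as possible. Then the hole of $C$
is not a left argument of $\circ$, or $j = A$. In the latter case neither
$\ell'\sigma$ nor $r'\sigma$ is partial, because the leftmost branch of a
partial term starts with fewer than $A$ consecutive applications. Regarding
the hole as a variable, we obtain $t\un = C\un[(\ell'\sigma)\un]$ and
$t'\un = C\un[(r'\sigma)\un]$ from Lemma~\ref{LEM:subst} in both cases.
Lemma~\ref{LEM:head} for $T = \{\ell',r'\}$ shows that
$(\ell'\sigma)\un \to (r'\sigma)\un$ is an instance of a rule of
$\EE(\RR)$.
\end{proof}

\subsection{Innermost Rewriting}

Let $\RR$ be innermost terminating. For an $\FU$-term $s$,
Lemmata~\ref{LEM:simulate} and~\ref{LEM:project} show that the largest
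number of main steps in an innermost $\GG$-derivation from $s$ is exactly
$\dheight(s\cu,\ito_\RR)$. Arbitrary start terms need more care. A marked
subterm can be passed around as data and be activated later by an unrelated
occurrence of $\run$. We show that each marked symbol of the start term is
activated at most once. This allows us to rearrange the start term without
copying any part of it.

\begin{lemma}
\label{LEM:forest}
If $\RR$ is innermost terminating then an innermost $\GG$-derivation from an
arbitrary term $s$ has at most $\idc{\RR}{2|s|}$ main steps.
\end{lemma}
\begin{proof}
By Theorem~\ref{THM:main} we may assume that the derivation ends in a normal
form. Let $m$ be its number of main steps. An innermost derivation
normalizes all arguments before it takes a root step. Applying this
recursively, we obtain for each position $p$ of $s$, with symbol $h_p$, a
normal form $v_p$ and an innermost derivation
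\[
D_p \colon \quad u_p = h_p(v_{p1},\dots,v_{pn}) \ito_\GG^* v_p
\]
with $m_p$ main steps, such that $m = \sum_p m_p$. There are three kinds of
positions.
\begin{itemize}
\item $p$ is \emph{ordinary} if $h_p \in \FU$. Then $u_p$ is good.
\item $p$ is \emph{firing} if $h_p = \run$ and $D_p$ is not empty. Then
$u_p$ is a call, and the root of $v_{p1}$ is marked.
\item Otherwise $p$ is \emph{passive}. Then $m_p = 0$ and $v_p$ is a
variable or an atom. If $h_p = g^j$ is marked, $D_p$ only uses \eqref{G3},
so $v_p = g^k(v_{p1},\dots,v_{pn})$ for some $k$.
\end{itemize}
For ordinary and firing $p$, Lemma~\ref{LEM:project} gives
\begin{equation}
\label{EQ:local}
\pi(u_p) \ito_\RR^{m_p} \pi(v_p).
\end{equation}

Call a term or a position \emph{marked} if its root symbol is marked. A
marked subterm of $v_p$ lies in an atom $a$ such that $x_a$ occurs in
$\pi(v_p)$. If \eqref{EQ:local} applies then $x_a$ occurs in $\pi(u_p)$ as
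well, because rewriting creates no variables. Hence a marked subterm of
$v_p$ is a subterm of some $v_{pi}$ if $p$ is ordinary, and a \emph{proper}
subterm of $v_{p1}$ if $p$ is firing. If $p$ is passive, it is a subterm of
some $v_{pi}$, or else $p$ is marked and it is $v_p$ itself.

Proceeding bottom-up, we let each firing position $p$ select a marked
position $q(p)$ below $p$ with $v_{q(p)} = v_{p1}$. We maintain the
following invariant for all positions $p$:
\begin{quote}
Every marked subterm of $v_p$ equals $v_q$ for a marked position $q$ at or
below $p$ that is not selected by any position at or below $p$.
\end{quote}
At a position that is not firing, the invariant is inherited from the
arguments by the preceding paragraph, with $q = p$ as an additional witness
if $p$ is marked. At a firing position $p$, the invariant at $p1$ supplies a
witness for $v_{p1}$, which we take as $q(p)$. The marked subterms of $v_p$
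are proper subterms of $v_{p1}$. Their witnesses therefore differ from
$q(p)$, and the invariant holds at $p$. Two positions selecting the same $q$
would both lie above $q$, hence one above the other, which the choice of
$q(p)$ excludes. So no position is selected twice.

Again bottom-up, we define $\FU$-terms
\[
t_p = \begin{cases}
v_p^\bullet & \text{if $p$ is passive,} \\
h_p(t_{p1},\dots,t_{pn}) & \text{if $p$ is ordinary,} \\
g(t_{q1},\dots,t_{qn}) &
\text{if $p$ is firing, $q = q(p)$ and $v_{p1} = g^k(v_{q1},\dots,v_{qn})$.}
\end{cases}
\]
In the first case $t_p$ is a variable. A position $qi$ is used as an
argument at most once, namely by $q$ if $q$ is ordinary, or by the position
that selects $q$. Let $r_1,\dots,r_l$ be the positions that are not used.
Then each position of $s$ contributes exactly one symbol to exactly one of
$t_{r_1},\dots,t_{r_l}$.

There is an innermost $\RR$-derivation from $t_p\cu$ to $\pi(v_p)$ whose
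length is the sum of $m_{p'}$ over the positions $p'$ contributing to $t_p$.
This is trivial for passive $p$. Otherwise the derivations for the
arguments, which exist by induction, lead from $t_p\cu$ to $\pi(u_p)$, and
we append \eqref{EQ:local}. Consequently
$t_{r_1}\cu \circ \dots \circ t_{r_l}\cu$ has an innermost derivation of
length $m$. Its size is at most
$\sum_{i=1}^l (2|t_{r_i}|-1) + l-1 = 2|s|-1$.
\end{proof}

\begin{theorem}
\label{THM:idc}
Let $\RR$ be any finite, innermost terminating TRS over $\FF$, with
arbitrary applicative arities. Then for all $n \ge 1$
\[
\idc{\RR}{n} \le \idc{\GG(\RR)}{n} \le c \cdot (\idc{\RR}{2n}+n) .
\]
\end{theorem}
\begin{proof}
The first inequality follows from Lemma~\ref{LEM:simulate}, and the second
from Lemmata~\ref{LEM:forest} and~\ref{LEM:count}.
\end{proof}

In particular, $\GG$ preserves and reflects the bounds $\OO(n^k)$ for
$k \ge 1$ and $2^{\OO(n)}$ on the innermost derivational complexity, also
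for duplicating systems. By Theorem~\ref{THM:criterion}, the same holds for
the original transformation $\UU^+_\eta$ on left head variable free ATRSs
without prefix overlaps.

\section{Cost of the Transformation}
\label{COST:main}

We have not implemented the transformations, so we assess them by three
theorems instead of experiments. The first concerns TMIs, the method used in
the complexity experiments of~\cite{ZHM11}. It shows that no such proof for
$\UDE$ is lost.

\begin{theorem}
\label{THM:tmi}
If $\PP \cup \UU$ is compatible with a TMI of dimension $d$ then so are
$\GG(\RR)$ and $\EE(\RR)$.
\end{theorem}
\begin{proof}
Let $\MM$ be the given TMI. By Lemma~\ref{LEM:full}(2) the rules of
$\EE(\RR)$ are contained in $\to_{\PP \cup \UU}^+$, so $\MM$ orients them.

Write the value of an $\FU$-term $t$ under an assignment $\alpha$ as
$L_t(\alpha) + \vec c_t$ with $L_t$ linear. For each
$\lambda \to \rho \in \PP \cup \UU$, taking $\alpha = 0$ gives
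$\vec c_\lambda \succ \vec c_\rho$, and scaling $\alpha$ gives
$L_\lambda(\alpha) \ge L_\rho(\alpha)$. Choose $K$ greater than
$\omega(\rho)$ for all these rules, and let $\vec e$ be the first unit
vector. Interpret $\run$ as the identity. Interpret a symbol $g \in \FU$, or
a marked version of it, by the matrices of $g$ in $\MM$ and the constant
$K\vec g + w\,\vec e$, where $w$ is the weight of the symbol. All matrices
of a TMI fix $\vec e$, so the new value of a term $t$ is
\[
L_{\er(t)}(\alpha) + K\vec c_{\er(t)} + \omega(t)\,\vec e .
\]
The main rules and the rules of $\UU$ decrease by the choice of $K$. The
rules \eqref{G2} and \eqref{G3} decrease because they keep $\er$ and lower
$\omega$.
\end{proof}

Next we ask whether the new symbols are needed. One might try instead to
replace shadowed rules by suitable instances, or to leave parts of
right-hand sides curried. Call a finite TRS $\Sys$ over $\FU$ a \emph{plain
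uncurrying} of $\RR$ if
\begin{itemize}
\item $\UU \subseteq \Sys$,
\item $\lambda\cu \to_\RR \rho\cu$ for all other rules $\lambda \to \rho$ of
$\Sys$, and
\item $t\un$ is $\Sys$-reducible for every $\RR$-reducible ground term $t$.
\end{itemize}
For instance, $\UDE$ is plain. No transformation of this kind satisfies
Theorem~\ref{THM:idc}.

\begin{theorem}
\label{THM:plain}
There is a non-duplicating, left head variable free ATRS $\RR$ with
$\idc{\RR}{n} \le 3n$ such that, for the standard arities, every innermost
terminating plain uncurrying $\Sys$ of $\RR$ has
$\idc{\Sys}{n} \ge 2^{\Omega(n)}$.
\end{theorem}
\begin{proof}
Let $\RR$ consist of the rules
\begin{gather*}
\m{f}\,x\,x \to \m{0} \qquad\quad
\m{f}\,x\,y\,(\m{b}\,z) \to \m{g}\,x\,y\,z \qquad\quad
\m{g}\,x\,x\,z \to \m{d}\,z\,\m{0} \\
\m{d}\,(\m{s}\,x)\,y \to \m{d}\,x\,(\m{s}\,(\m{s}\,y)) \qquad\quad
\m{d}\,\m{0}\,y \to \m{b}\,y
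\end{gather*}
We use $\nu$ and $[n]$ as in the proof of Theorem~\ref{THM:gap}. Again
rewriting preserves $\nu$. Charge $1$ for each subterm occurrence of the
form $\m{f}\,t_1\,t_2$ or $\m{f}\,t_1\,t_2\,t_3$, charge $\nu(t_1)+1$ for
each $\m{d}\,t_1\,t_2$, and charge $\nu(t_3)+2$ for each
$\m{g}\,t_1\,t_2\,t_3$ that is not a normal form. No occurrence of $\m{s}$
is counted twice, so the total charge of $t$ is at most $3|t|$.

In an innermost step the contractum has a smaller total charge than the
redex. For the second rule this holds because $x$ and $y$ must be bound to
different normal forms, so that the contractum is a normal form. For the
other rules it is immediate. A subterm that has the redex as a proper prefix
is not charged after the step. Any other subterm above the redex was
reducible, and it keeps its head, its number of arguments and their
$\nu$-values. Its charge therefore does not grow. Hence
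$\idc{\RR}{n} \le 3n$.

Now let $\Sys$ be plain and innermost terminating. A ground term $s$ is an
$\Sys$-normal form if and only if $s$ is a $\UU$-normal form and $s\cu$ is
an $\RR$-normal form. Let $N$ exceed the sizes of all left-hand sides of
$\Sys$, and let $w \in \NN$. The term
\[
u = \m{f}_3([N],[2N+w],\m{b}_1([w]))
\]
is reducible and has normal arguments. So $u = \lambda\tau$ for some
$\lambda \to \rho \in \Sys \setminus \UU$. The only $\RR$-step from $u\cu$
is a root step with the second rule. Hence $\lambda\cu \to_\RR \rho\cu$ is
such a step too. The second argument of $\lambda$ consists of $i < N$
symbols $\m{s}_1$ above a variable $y$. Since $y\tau = [2N+w-i]$ is not a
subterm of the other arguments of $u$, the variable $y$ occurs only once in
$\lambda$. Binding it to $[N-i]$ instead yields a step
\[
\m{f}_3([N],[N],\m{b}_1([w])) \ito_\Sys u'
\qquad\text{with}\qquad
u'\cu = \m{g}_3([N],[N],[w])\cu .
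\]
The only maximal $\RR$-derivation from $u'\cu$ has length $w+2$ and ends in
$\m{b}_1([2w])\cu$. So innermost normalization of $u'$ in $\Sys$ takes at
least $w+2$ steps and ends in $\m{b}_1([2w])$.

Put $t_0 = \m{b}_1([1])$ and $t_{n+1} = \m{f}_3([N],[N],t_n)$. By induction,
$t_n \ito_\Sys^* \m{b}_1([2^n])$. Thus $t_{n+1}$ has an innermost derivation
of length at least $2^n$, while its size is linear in $n$.
\end{proof}

Finally we consider size. If each left-hand side of $\RR$ has at most $h$
head variables, every rule of $\RR$ gives rise to at most
$(A+1)(1+\sum_{f \in \FF} \aar(f))^h$ rules of $\PP$. Each of these gives
rise to at most $A+2$ rules of $\GG$. For standard arities and bounded $h$,
and in particular in the setting of~\cite{ZHM11}, $\GG(\RR)$ thus has
polynomial size. The same is true of $\EE(\RR)$ if head variables are
counted on both sides. The exponential dependence on $h$ is forced as soon
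as normal forms are respected, as they are by $\GG$ and $\EE$.

\begin{theorem}
\label{THM:size}
Let $h \ge 1$ and let $\RR$ be the ATRS with the single rule
$\m{g}\,(x_1\,\m{a}) \cdots (x_h\,\m{a}) \to \m{c}\,\m{a}$ and standard
arities. Let $\Sys$ be a TRS over any extension of $\FU$ such that a ground
$\FF$-term $t$ is an $\RR$-normal form if and only if $t\un$ is an
$\Sys$-normal form. Then $\Sys$ has at least $2^h$ rules.
\end{theorem}
\begin{proof}
The $2^h$ terms $\m{g}_h(u_1,\dots,u_h)$ with
$u_i \in \{\m{c}_1(\m{a}), \m{a} \circ \m{a}\}$ are $\Sys$-reducible and
have normal arguments. Suppose that one left-hand side $\lambda$ matches two
of them, which differ in argument $i$. Then the $i$-th argument of $\lambda$
is a variable $z$. All subterms at depth two equal $\m{a}$, so $z$ occurs in
$\lambda$ only as a direct argument. In one of the matching substitutions,
bind $z$ to $\m{a}$ instead. This gives an $\Sys$-redex
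$\m{g}_h(u'_1,\dots,u'_h)$ that is a $\UU$-normal form and has
$u'_i = \m{a}$. Its curried form is an $\RR$-normal form, a contradiction.
\end{proof}

\section{Conclusion}
\label{CON:main}

Guarded uncurrying turns the implications of~\cite{ZHM11} for innermost
rewriting into equivalences, and it needs no restriction on the form of the
rules. It can therefore serve as a preprocessing step for innermost
non-termination proofs and lower bounds as well as for termination proofs
and upper bounds. For full rewriting, the variant $\EE$ preserves
derivation heights even for duplicating systems, where $\UU^+_\eta$ may lose
an exponential.

The closest work is that of Hirokawa, Middeldorp and
Zankl~\cite{HMZ08,ZHM11,HMZ13}, from which we take the uncurried form of
terms, the system $\UU$ and $\eta$-saturation. Symbols for partial
applications already appear in the study of currying by Kennaway et
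al.~\cite{KKSV96}. Sternagel and Thiemann~\cite{ST11} extended uncurrying
for termination to non-applicative signatures and formalized it. The
transformation of Giesl et al.~\cite{GTS05} needs no auxiliary rules, but it
is limited to systems without head variables in which each constant always
has the same number of arguments. Aoto and Yamada~\cite{AY03} instantiate
head variables in simply typed systems. Avanzini, Dal Lago and
Moser~\cite{ADM15} combine instantiation with uncurrying, and prove that
uncurrying reflects call-by-value runtime complexity for non-overlapping
systems whose $\eta$-saturation is head variable free. The recent path order
of Hirokawa et al.~\cite{HSTY26} uses arity assignments and a form of
$\eta$-saturation to prove termination directly on applicative terms. To our
knowledge, none of these works gives a transformation that is complete for
innermost termination or innermost derivational complexity of arbitrary
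ATRSs.

Our levels are rule priorities in the spirit of Baeten et
al.~\cite{BBKW89}. For left-linear constructor patterns, priorities can be
removed by computing pattern complements, as done by Cirstea and
Moreau~\cite{CM19}. Theorem~\ref{THM:plain} shows that specializing rules
does not suffice here once non-left-linear rules are present. The closure
under applicative contexts in $\EE$ resembles the closure under flat
contexts used for root-labeling~\cite{SM08}.

We leave open whether a single uncurrying transformation can achieve the
bound of Theorem~\ref{THM:idc} for both innermost and full rewriting of
duplicating systems. For non-duplicating systems $\GG$ does. An experimental
evaluation also remains to be done.

\begin{thebibliography}{99}

\bibitem{AY03}
T.~Aoto and T.~Yamada.
Termination of simply typed term rewriting by translation and labelling.
In \emph{Proc.\ RTA}, 2003.

\bibitem{ADM15}
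M.~Avanzini, U.~Dal Lago and G.~Moser.
Analysing the complexity of functional programs: Higher-order meets
first-order.
In \emph{Proc.\ ICFP}, 2015. Long version: arXiv:1506.05043.

\bibitem{BN98}
F.~Baader and T.~Nipkow.
\emph{Term Rewriting and All That}.
Cambridge University Press, 1998.

\bibitem{BBKW89}
J.~C.~M. Baeten, J.~A. Bergstra, J.~W. Klop and W.~P. Weijland.
Term-rewriting systems with rule priorities.
\emph{Theoretical Computer Science} 67, 1989.

\bibitem{CM19}
H.~Cirstea and P.-E. Moreau.
Generic encodings of constructor rewriting systems.
In \emph{Proc.\ PPDP}, 2019.

\bibitem{GTS05}
J.~Giesl, R.~Thiemann and P.~Schneider-Kamp.
Proving and disproving termination of higher-order functions.
In \emph{Proc.\ FroCoS}, 2005.

\bibitem{HMZ08}
N.~Hirokawa, A.~Middeldorp and H.~Zankl.
Uncurrying for termination.
In \emph{Proc.\ LPAR}, 2008.

\bibitem{HMZ13}
N.~Hirokawa, A.~Middeldorp and H.~Zankl.
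Uncurrying for termination and complexity.
\emph{Journal of Automated Reasoning} 50(3), 2013.

\bibitem{HSTY26}
N.~Hirokawa, T.~Saito, T.~Tanaka and W.~Yachi.
An applicative multiset path order (extended version).
arXiv:2610.02973, 2026.

\bibitem{HL89}
D.~Hofbauer and C.~Lautemann.
Termination proofs and the length of derivations.
In \emph{Proc.\ RTA}, 1989.

\bibitem{KKSV96}
R.~Kennaway, J.~W. Klop, R.~Sleep and F.-J. de~Vries.
Comparing curried and uncurried rewriting.
\emph{Journal of Symbolic Computation} 21, 15--39, 1996.

\bibitem{K00}
M.~R.~K. Krishna Rao.
Some characteristics of strong innermost normalization.
\emph{Theoretical Computer Science} 239, 2000.

\bibitem{MSW08}
G.~Moser, A.~Schnabl and J.~Waldmann.
Complexity analysis of term rewriting based on matrix and context dependent
interpretations.
In \emph{Proc.\ FSTTCS}, 2008.

\bibitem{O07}
V.~van Oostrom.
Random descent.
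In \emph{Proc.\ RTA}, 2007.

\bibitem{SM08}
C.~Sternagel and A.~Middeldorp.
Root-labeling.
In \emph{Proc.\ RTA}, 2008.

\bibitem{ST11}
C.~Sternagel and R.~Thiemann.
Generalized and formalized uncurrying.
In \emph{Proc.\ FroCoS}, 2011.

\bibitem{ZHM11}
H.~Zankl, N.~Hirokawa and A.~Middeldorp.
Uncurrying for innermost termination and derivational complexity.
In \emph{Proc.\ HOR 2010}, EPTCS, 2011. arXiv:1102.3733.

\end{thebibliography}

\end{document}
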